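# Hindsight without Luck: Optimal Primitive Discovery for Offline Reinforcement Learning in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline primitive discovery labels segments of logged experience in hindsight and then treats the labels as actions. In a stochastic environment, such a label can record luck that no policy can reproduce. We determine exactly what hindsight labels can achieve once luck is excluded. For every environment, behavior and task there is a single best labeling, which we call the *controllable return*. It is one-dimensional, and for every $\alpha$ at once, its top $\alpha$-fraction is the best policy whose trajectory likelihood ratio to the data is at most $1/\alpha$. A trajectory auto-encoder with a weakly weighted return decoder attains these values. It can be trained by rounds of behavioral cloning, with no spurious optimum and a number of rounds independent of the segment length. This gives an end-to-end guarantee for offline RL with learned primitives that needs neither near-deterministic dynamics nor identifiable skills. We also find the price of discovering primitives without rewards. For $d$-dimensional task families, the fraction of the achievable improvement that can be guaranteed is $\alpha/\sqrt d$, up to logarithms.

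## 1 Introduction

Logged experience usually mixes many behaviors, only a few of which are useful for a given task. OPAL (Ajay et al., 2021) separates them with an auto-encoder. An encoder assigns a latent label to each segment of $c$ steps, a decoder turns each label into a closed-loop primitive, and offline RL chooses among the labels. The hope is that the agent can then combine the best behaviors in the data while making $c$ times fewer decisions.

Two things must hold for this to work. First, the labels must be *sound*: executing a primitive must produce the outcomes seen in the segments that carry its label. This is in doubt because the encoder sees the future. It may group together the segments in which a gamble paid off, and the agent will then learn to gamble. Second, the primitives must include the good behavior that the data contain. This is in doubt because a mixture of policies can be decomposed in many ways.

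The analysis of Ajay et al. leaves both points open. It assumes that the encoder is the true posterior. Its suboptimality bound is small only when a typical behavior is already close to optimal, which excludes diverse data.

In this paper we resolve both points for arbitrary stochastic dynamics. Our main theorem says that the sound labelings have a greatest element. It is given by a recursion that *mixes* distributions where the agent acts and *averages their quantiles* where the environment moves. For one coverage level, finding the best policy supported by the data is a linear program. The theorem shows that the solutions for all levels fit inside one labeling.

Because a greatest element exists, a scalar loss can select it. We show that OPAL's loss already penalizes luck, and that adding a small return-reconstruction term makes every near-minimizer near-optimal at every coverage level. We then prove two limits. Without structural assumptions inside a segment, no method can certify a higher value. Without task information, primitives can lose a factor of about $\sqrt d/\alpha$ of the improvement, and need never lose more.

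## 2 Related Work

**Offline primitive discovery.** Lynch et al. (2020), Pertsch et al. (2020) and Ajay et al. (2021) learn skills by auto-encoding segments. Y. Yang et al. (2023) analyze this approach in linear MDPs, relative to a ground-truth low-level policy. Freed et al. (2023) observe that training skills jointly with an outcome model overstates the influence of skills on outcomes, and use expectation-maximization to counter this.

**Hindsight conditioning.** Conditioning on the return (Chen et al., 2021) can fail under stochastic dynamics (Paster et al., 2022). Brandfonbrener et al. (2022) prove that it is near-optimal when the dynamics are nearly deterministic. Paster et al. (2022) and M. Yang et al. (2023) ask that the label be conditionally independent of the transitions, and show that its predicted value is then correct. Our notion of soundness is theirs. A constant label is also sound, so soundness alone does not imply any improvement. We characterize how good a sound label can be and show how to learn the best one.

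**Quantile constructions.** With one random context followed by one action, the convex-order statement in Theorem 4.2 is a result of Strack and Yang (2024) on privacy-preserving signals. The same quantile average appears in fair regression (Chzhen et al., 2020). We treat arbitrarily many alternations of choice and chance, and identify the solution with optimal control under a coverage constraint. The mixing step alone is the distributional Bellman equation (Bellemare et al., 2017). Carrying a quantile level along a trajectory resembles dynamic programming for CVaR (Chow et al., 2015).

**Alternating minimization.** Our convergence proof follows the telescoping arguments of Arimoto (1972) and Csiszár and Tusnády (1984). Its two-label version is related to reward-weighted regression (Peters and Schaal, 2007). Our finite-sample proof uses the standard square-root likelihood argument (Zhang, 2006).

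## 3 Preliminaries

States and actions lie in finite sets, whose sizes enter none of our upper bounds. A segment is $\tau=(s_0,a_0,\dots,a_{c-1},s_c)$, with histories $h_t=(s_0,a_0,\dots,s_t)$. The transitions $P(s_{t+1}|h_t,a_t)$ are arbitrary. A policy $\pi(a|h)$ induces a law $\pi(\tau|s_0)$. Since all policies share the same transition factors, any mixture of their laws is again the law of a policy.

Data are generated by drawing $s_0\sim\kappa$ and running a randomly chosen, unrecorded behavior. We write $\mu$ for the resulting mixture policy, and $\mu(\tau)=\kappa(s_0)\mu(\tau|s_0)$. A task is a target $Y(\tau)\in[0,1]$, such as the reward in the segment plus a continuation value. Let $J(\pi|s)=\mathbb E_\pi[Y|s_0=s]$.

**Definition 1.** A policy is *$\alpha$-covered* at $s$ if $\alpha\pi(\tau|s)\le\mu(\tau|s)$ for all $\tau$. We write $V_\alpha(s)$ for the largest value $J(\pi|s)$ of such a policy.

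Thus $V_1$ is the value of the data. Every behavior with mixture weight at least $\alpha$ is $\alpha$-covered, and so are many policies that were never run.

An *encoder* $q(z|\tau)$ takes values in a finite label set. A *model* consists of a prior $\rho(z|s_0)$ and primitives $\pi_z(a|h)$. These define two joint laws,

$$Q(z,\tau)=\mu(\tau)q(z|\tau),\qquad M(z,\tau)=\kappa(s_0)\rho(z|s_0)\pi_z(\tau|s_0).$$

The first describes the relabeled data. The second describes what happens when the primitives are executed.

**Definition 2.** An encoder is *sound* if $Q=M$ for some model $M$.

The *clone* of $Q$ is the model with prior $Q(z|s_0)$ and primitives $Q(a|h,z)$. The chain rule gives

$$\mathrm{KL}(Q\|M)=\mathrm{Leak}(q)+\mathrm{Err}(Q,M),\qquad \mathrm{Leak}(q)=\sum_{t<c}I_Q(z;s_{t+1}\mid h_t,a_t).\tag{1}$$

Here $\mathrm{Err}(Q,M)\ge0$ is the log-loss of $M$ for predicting the label and the actions under $Q$, minus that of the clone. An encoder is therefore sound exactly when its leak is zero.

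Given a score on labels, the *top $\alpha$-fraction* keeps the highest-scoring labels up to prior mass $\alpha$, splitting the last one if needed. Its average score is the *top-$\alpha$ mean*.

## 4 Offline RL with Controllable Returns

We first describe the best sound primitives, then show how to learn them, and finally bound the performance of the resulting hierarchy. All proofs are in Appendix A.

### 4.1 Extracting sound primitives from data

In penalized form, the loss of Ajay et al. is

$$L_\beta=\mathbb E_Q\Big[-\sum_{t<c}\log\pi_z(a_t|h_t)\Big]+\beta\,\mathbb E_\mu\mathrm{KL}\big(q(\cdot|\tau)\,\|\,\rho(\cdot|s_0)\big).$$

Let $\mathcal H=\mathbb E_\mu[-\sum_t\log\mu(a_t|h_t)]$.

**Lemma 4.1.** *For $0<\beta\le1$, the minimum of $L_\beta$ is $\beta\mathcal H$, and*

$$\mathrm{KL}(Q\|M)\le (L_\beta-\beta\mathcal H)/\beta .$$

*If the behaviors are Markov, the minimum is attained by primitives that depend only on the time and the state.*

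So every global minimizer is sound, including at the value $\beta=0.1$ used in OPAL. However, every decomposition of $\mu$ into deterministic policies is a global minimizer. The loss does not say which decomposition is useful.

To find the best one, we attach a nonincreasing step function $X_h:[0,1)\to[0,1]$ to each history. Working backward from complete segments, let

$$\begin{aligned}
X_\tau(u)&=Y(\tau),\\
X_{h,a}(u)&=\textstyle\sum_{s'}P(s'|h,a)\,X_{(h,a,s')}(u),\\
X_h&=\text{the nonincreasing quantile function of }X_{h,A}(U),
\end{aligned}\tag{2}$$

where $A\sim\mu(\cdot|h)$ and $U$ is an independent uniform variable. We call $X_s(U)$ the *controllable return* at the start state $s$.

**Theorem 4.2 (The best sound encoder).** *For every environment, behavior and target, the following hold at every start state $s$.*

*(a) There is a sound encoder with real labels such that the label has the law of $X_s(U)$ and $J(\pi_z|s)=z$.*

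*(b) For every $\alpha\in(0,1]$, its top $\alpha$-fraction is an optimal $\alpha$-covered policy:*

$$V_\alpha(s)=\frac1\alpha\int_0^\alpha X_s(u)\,du .$$

*(c) A finitely supported law is the law of $J(\pi_z|s)$ under some sound encoder if and only if it lies below $X_s(U)$ in the convex order.*

Recall that $Z$ lies below $X$ in the convex order if $\mathbb Ef(Z)\le\mathbb Ef(X)$ for all convex $f$. The identity of the hidden behavior is itself a sound label. The controllable return is therefore at least as good as the true skill labels, whether or not those can be identified. Under deterministic dynamics, (2) reduces to the ordinary return distribution.

The optimal primitives carry a rank $u\in[0,1)$, which changes when the agent acts and stays fixed when the environment moves. If the dynamics and $\mu$ are Markov and $Y$ is additive, this number is all the memory they need. Section 5 shows that some memory is necessary.

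### 4.2 Learning primitives for downstream tasks

Computing (2) takes $c$ backups through the dynamics. An auto-encoder avoids them. We add a return decoder $v(s_0,z)\in[0,1]$ and minimize

$$L_\beta+\beta\lambda\,\mathbb E_Q\big(Y-v(s_0,z)\big)^2,\qquad 0<\lambda<1.\tag{3}$$

The new term gives the encoder an incentive to leak, so $\lambda$ must be small. Its role is to choose among the nearly sound encoders.

After training, we rank the labels by $v$. Let $\hat\pi_\alpha$ draw a label from the top $\alpha$-fraction of the prior and execute it. Let $\hat V_\alpha(s)$ be the top-$\alpha$ mean of $v$.

**Definition 3.** The triple $(\rho,\pi,v)$ is *$\varepsilon$-accurate* if there is a function $e$ with $\mathbb E_\kappa e^2\le\varepsilon^2$ and the following property. For every $s$ in the support of $\kappa$ and every $\alpha$, the three numbers

$$V_\alpha(s),\qquad \hat V_\alpha(s),\qquad J(\hat\pi_\alpha|s)$$

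differ by at most $e(s)/\sqrt\alpha$.

Thus the best covered value, the predicted value and the achieved value all nearly agree. Let $\mathcal E^\star=\mathbb E_\mu Y^2-\mathbb E_\kappa\int_0^1X_s^2$ be the squared error with which the controllable return predicts $Y$.

**Theorem 4.3 (Auto-encoding is optimal).**

*(a) Let $0<\beta\le1$. Any solution within $\beta\lambda^2$ of the infimum of (3) is $4\sqrt\lambda$-accurate and has $\mathrm{KL}(Q\|M)\le10\lambda^2$.*

*(b) Let $\mathcal M$ be a finite class of triples, and let $\lambda=\sqrt{\log(2|\mathcal M|/\delta)/n}<1$. Suppose that some member has segment law $\mu$ and $\mathbb E_M(Y-v)^2\le\mathcal E^\star+\lambda/2$. Given $n$ independent segments, maximize over $\mathcal M$ the sample average of*

$$\log\sum_z\rho(z|s_0)\,e^{-\lambda(Y-v(s_0,z))^2}\prod_{t<c}\pi_z(a_t|h_t).$$

*With probability at least $1-\delta$, the maximizer is $\sqrt{40\lambda}$-accurate.*

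The estimator in (b) is (3) with $\beta=1$ and the encoder optimized out. Its rate $n^{-1/4}$ is the one that Brandfonbrener et al. (2022) obtain for return conditioning. Here it holds without their near-determinism assumption and without an explicit horizon factor.

Latent-variable objectives usually have poor local optima. This one can be optimized by supervised learning alone. Take the $N$ labels $\frac1{2N},\frac3{2N},\dots,\frac{2N-1}{2N}$, set $v(s,z)=z$, and start from uniformly random labels $q_0$. For $j=1,\dots,k$, repeat two steps.

**Clone:** Fit a model $M_j$ by log-loss to data labeled by $(1-\nu)q_{j-1}+\nu/N$.

**Relabel:** Using the prior and primitives of $M_j$, set

$$q_j(z|\tau)\propto\rho(z|s_0)\,e^{-\lambda(Y-z)^2}\prod_t\pi_z(a_t|h_t).$$

**Theorem 4.4 (Reduction to behavioral cloning).**

*(a) Let $N=\lceil\lambda^{-1/2}\rceil$, $\nu=\lambda^2/8$ and $k\ge4\lambda^{-2}\log N$. If every cloning step has $\mathrm{Err}\le2^{-14}\lambda^9$, then $M_j$ is $\varepsilon_j$-accurate with $\frac1k\sum_j\varepsilon_j^2\le15\lambda$.*

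*(b) For a single level $\alpha<1$, use the labels $\{0,1\}$, fix $\rho(1|s)=\alpha$, and start from $q_0(1|\tau)=\alpha$. Clone the primitives exactly with $\nu=0$, and use the relabeling factor $e^{\lambda zY}$, where $\lambda=\sqrt{\log(e/\alpha)/k}\le1$. After $k$ rounds,*

$$\mathbb E_\kappa J(\pi_1|s)\ge\mathbb E_\kappa V_\alpha(s)-2\sqrt{\log(e/\alpha)/k}.$$

Neither procedure uses a dynamics model, an adversary or a Bellman backup. The number of rounds does not depend on $c$.

### 4.3 Suboptimality and performance bounds

Consider an MDP of horizon $H=mc$ whose rewards are nonnegative and sum to at most one along every path. Stage $j\in\{0,\dots,m-1\}$ has its own independent data, with start distribution $\kappa_j$. Assume that the state distribution of every policy at time $jc$ is at most $\xi\kappa_j$.

Fix $\alpha$ and train the stages backward. Let $\hat V^m=0$. Stage $j$ uses the target $Y_j=\min\{1,R_j+\hat V^{j+1}(s_c)\}$, where $R_j$ is the reward in the segment, and $\hat V^j$ is its function $\hat V_\alpha$. The hierarchical policy $\hat\pi$ runs each stage's $\hat\pi_\alpha$ for $c$ steps.

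**Corollary 4.5.** *Suppose that every stage is $\varepsilon$-accurate for its target. Let $\pi$ be any concatenation of segment policies that are $\alpha$-covered at their start states. Then the expected total rewards satisfy*

$$J_{\rm RL}(\pi)-J_{\rm RL}(\hat\pi)\le\frac{2H}{c}\sqrt{\frac\xi\alpha}\;\varepsilon .$$

*In particular, if the hypotheses of Theorem 4.3(b) hold for each target that arises, with $\delta/m$ in place of $\delta$, then with probability at least $1-\delta$,*

$$J_{\rm RL}(\pi)-J_{\rm RL}(\hat\pi)\le\frac{13H}{c}\sqrt{\frac\xi\alpha}\left(\frac{\log(2m|\mathcal M|/\delta)}{n}\right)^{1/4}.$$

The comparator may switch between hidden behaviors at every stage, so no behavior needs to solve the task. Errors accumulate over $H/c$ backups.

We next ask whether a different kind of method could improve on $V_\alpha$. Fix the start state and let $Y\in\{0,1\}$ indicate success. A *certified method* takes $n$ segments with their outcomes and returns a policy and a bound $\hat L$. The policy's value must be at least $\hat L$ with probability $1-\delta$, however the success probability depends on the segment.

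**Theorem 4.6.** *On every instance and for every $\alpha$, a certified method satisfies $\Pr(\hat L>V_\alpha)\le\delta+n\alpha$. This holds even if it knows $P$ and $\mu$.*

So $V_{\delta/n}$ limits what $n$ segments can certify, instance by instance. Going further requires structure inside the segment, such as additive Markov rewards.

Finally, OPAL learns its primitives before the task is known. Under deterministic dynamics this need cost nothing, since the label $z=\tau$ is sound and optimal for all tasks. For general dynamics, fix a start state and features $\phi(\tau)\in\mathbb R^d$, and consider the real-valued targets $Y_\theta=\theta\cdot\phi$. The *gain* of a sound encoder is the top-$\alpha$ mean of its primitives' values, minus $V_1$. By Theorem 4.2 and rescaling, an encoder that knows $\theta$ gains $V_\alpha-V_1$.

**Theorem 4.7 (The price of reward-free discovery).**

*(a) For every environment, behavior and feature map, there is one sound encoder whose gain, for all $\theta$ and all $\alpha\le1/2$, is at least*

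$$\frac{\alpha}{4\sqrt{2d\log(70c\sqrt d)}}\,(V_\alpha-V_1).$$

*(b) Let $\alpha\le1/2$ and $d\ge8\log(\sqrt d/\alpha)$. There is an instance with $c=2$, two actions and $d+1$ features in which every sound encoder has a task with $V_\alpha>V_1$ and gain at most*

$$8\alpha\sqrt{\frac{2\log(\sqrt d/\alpha)}{d}}\,(V_\alpha-V_1).$$

## 5 Evaluation

We give two examples that can be checked by hand.

**Description.** The behavior chooses a sure payoff of $0.6$ with probability $1/4$, a fair lottery between $0$ and $1$ with probability $1/4$, and a game with probability $1/2$. In the game a fair coin is tossed, and the behavior then chooses uniformly between two actions. They pay $0.9$ and $0.5$ after heads, and $0.7$ and $0.1$ after tails.

**Baseline.** We clone the top $\alpha$-fraction of segments by return, and grant this policy the best action at any history it has not seen.

**Results.** By (2), the controllable return is uniform on $\{0.8,0.6,0.5,0.3\}$. The baseline overestimates its value, and at $\alpha=1/8$ it does worse than the data.

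| $\alpha$ | Baseline, predicted | Baseline, achieved | Controllable return, predicted and achieved |
|---|---|---|---|
| $1$ | 0.55 | 0.55 | 0.55 |
| $1/2$ | 0.80 | 0.675 | 0.70 |
| $1/4$ | 0.95 | 0.65 | 0.80 |
| $1/8$ | 1.00 | 0.50 | 0.80 |

**Memory is necessary.** In the second example, a fair coin decides whether the agent gets a choice between rewards $2/3$ and $0$. Both branches then reach the same state, which offers $1/3$ or $0$. The behavior is uniform. The best $\frac12$-covered policy improves the first choice when it is offered and the second choice otherwise, for a value of $7/12$. A mixture of Markov policies makes the two good choices with probabilities $x$ and $y$ that do not depend on the coin. Coverage forces $x+y\le3/2$, so its value $(x+y)/3$ is at most $1/2$.

## 6 Discussion

We have shown that hindsight relabeling has an exact optimum in stochastic environments. The auto-encoding loss keeps luck out of the labels, and a small amount of task information selects the best sound labeling.

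The guarantees have limits. They use decoders with memory and assume either an adequate model class or accurate cloning, and both may become harder to obtain as $c$ grows. Corollary 4.5 assumes coverage of the stage boundaries for all policies. For $\beta<1$ we use that the log-loss is nonnegative, which fails for continuous densities. Theorem 4.7(a) is an existence result, and we have not optimized the exponents in Theorems 4.3 and 4.4.

## Appendix A: Proof of Theorems

### A.1 The best sound encoder

**Proof of Lemma 4.1.** The transition factors cancel in $Q/M$, so

$$\log\frac QM=\log\frac{q(z|\tau)}{\rho(z|s_0)}+\sum_t\log\frac{\mu(a_t|h_t)}{\pi_z(a_t|h_t)}.$$

Writing $\mathrm{Rec}\ge0$ for the first term of $L_\beta$, we obtain

$$L_\beta=\beta\mathcal H+\beta\,\mathrm{KL}(Q\|M)+(1-\beta)\mathrm{Rec}.\tag{4}$$

This proves the inequality. To attain $\beta\mathcal H$, draw a behavior and then draw its action at every history in advance, as in Kuhn (1953). For a Markov behavior, draw one action for each time and state. This writes $\mu$ as a finite mixture of deterministic policies. With these as primitives and the posterior as encoder, $Q=M$ and $\mathrm{Rec}=0$. ∎

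Put $\Phi_h(w)=\int_0^wX_h(u)\,du$, and define $\Phi_{h,a}$ likewise. The next lemma applies to all policies, covered or not.

**Lemma A.1.** *For every policy $\pi$ and every $\alpha\in[0,1]$,*

$$\sum_\tau\min\{\alpha\pi(\tau|s),\mu(\tau|s)\}\,Y(\tau)\le\Phi_s(\alpha).$$

*Proof.* On histories that $\mu$ reaches from $s$, let $w(h)=\min\{1,\alpha\pi(h|s)/\mu(h|s)\}$. Transition factors cancel, so $w(h,a,s')$ does not depend on $s'$. Call it $w(h,a)$. The average $\sum_a\mu(a|h)w(h,a)$ is at most $1$ and at most $\alpha\pi(h|s)/\mu(h|s)$. It is therefore at most $w(h)$.

We show by backward induction that $\mathbb E_\mu[w(\tau)Y\mid h]\le\Phi_h(w(h))$. Equality holds for complete segments. For a shorter history, the induction hypothesis and the second line of (2) give

$$\mathbb E_\mu[w(\tau)Y\mid h]\le\sum_a\mu(a|h)\,\Phi_{h,a}(w(h,a))=\mathbb E\big[X_{h,A}(U)\,\mathbf 1\{U<w(h,A)\}\big].$$

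The event on the right has probability at most $w(h)$. The variable $X_{h,A}(U)$ is nonnegative with quantile function $X_h$, so its integral over any such event is at most $\Phi_h(w(h))$. Taking $h=s$, where $w(s)=\alpha$, proves the lemma. ∎

**Proof of Theorem 4.2.** (a) Fix a history $h$. For each action $a$, split $[0,1)$ into finitely many half-open intervals $I$ on which $X_{h,a}$ is constant. Give the piece $(a,I)$ length $\mu(a|h)|I|$, and lay the pieces along $[0,1)$ in decreasing order of value. Map each piece affinely onto its interval $I$. This defines a map $T_h:u\mapsto(a,u')$ with two properties:

1. $X_h(u)=X_{h,a}(u')$.
2. If $u$ is uniform, then $a\sim\mu(\cdot|h)$, and $u'$ is uniform and independent of $a$.

The primitive of rank $u$ starts with $u_0=u$. At time $t$ it computes $(a_t,u_{t+1})=T_{h_t}(u_t)$ and plays $a_t$. By property 1, (2) and backward induction, its expected target from history $h$ with current rank $u$ is $X_h(u)$.

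Now draw $u_0$ uniformly, and suppose that $u_t$ is uniform given $h_t$. By property 2, $a_t\sim\mu(\cdot|h_t)$ and $u_{t+1}$ is uniform given $(h_t,a_t)$. The next state is drawn without reference to $u_{t+1}$, so $u_{t+1}$ is also uniform given $h_{t+1}$. By induction, the uniform mixture of the rank primitives has law $\mu(\cdot|s)$.

Group the ranks by the value $z=X_s(u)$. Each of the finitely many groups is a mixture of policies, hence a policy, and it has value $z$. The posterior of $z$ given $\tau$ is the required encoder.

(b) The ranks $u<\alpha$ form a component of weight $\alpha$ in $\mu$. Their mixture is thus $\alpha$-covered, with value $\Phi_s(\alpha)/\alpha$, and the same holds for the top $\alpha$-fraction of the grouped labels. Lemma A.1 shows that no $\alpha$-covered policy does better.

(c) We use two standard descriptions of the convex order (Shaked and Shanthikumar, 2007, Section 3.A). First, $Z$ lies below $X$ exactly when their means agree and every top-$\alpha$ mean of $Z$ is at most that of $X$. Second, this holds exactly when there is a coupling with $\mathbb E[X|Z]=Z$.

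For a sound encoder, the top $\alpha$-fraction by value is $\alpha$-covered, and the mean value is $V_1(s)$. Part (b) and the first description give necessity. For sufficiency, draw the label $X$ from (a), and then draw $Z$ given $X$ from the coupling. Given $Z$, the segment is generated by a mixture of the primitives in (a), whose value is $\mathbb E[X|Z]=Z$. Hence $Z$ is a sound label with the required law. ∎

### A.2 Optimality of the auto-encoder

**Lemma A.2.** *Let $\eta$ be the total variation distance between $\mu$ and the segment law of $M$. For any return decoder $v$, the number*

$$\Gamma=\mathbb E_M(Y-v)^2-\mathcal E^\star+3\eta$$

*is nonnegative, and the triple is $\sqrt{5\Gamma}$-accurate.*

*Proof.* Let $\eta_s$ be the distance conditional on $s_0=s$, so that $\mathbb E_\kappa\eta_s=\eta$. Let $J_s(u)$ be the nonincreasing quantile function of $J(\pi_z|s)$ under the prior. Define

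$$W_s^2=\int_0^1(X_s-J_s)^2,\qquad r_s^2=\mathbb E_{z\sim\rho(\cdot|s)}\big(J(\pi_z|s)-v(s,z)\big)^2 .$$

If $\pi$ is the top $\alpha$-fraction by true value, then $\alpha\pi(\tau|s)\le M(\tau|s)$. Hence $\sum_\tau(\alpha\pi(\tau|s)-\mu(\tau|s))^+\le\eta_s$, and Lemma A.1 gives

$$\int_0^\alpha(X_s-J_s)\ge-\eta_s\quad\text{for all }\alpha.$$

Write $J_s(u)=\int_0^1\mathbf 1\{J_s(u)>y\}\,dy$. Each set $\{J_s>y\}$ is an initial interval, so $\int J_s(X_s-J_s)\ge-\eta_s$. It follows that

$$\int X_s^2-\int J_s^2=W_s^2+2\int J_s(X_s-J_s)\ge W_s^2-2\eta_s .$$

Under $M$, the conditional mean of $Y$ given $(s,z)$ is $J(\pi_z|s)$. Therefore

$$\mathbb E_M(Y-v)^2=\mathbb E_MY^2-\mathbb E_\kappa\!\int J_s^2+\mathbb E_\kappa r_s^2 .$$

Since $\mathbb E_MY^2\ge\mathbb E_\mu Y^2-\eta$, the last two displays give $\mathbb E_\kappa[W_s^2+r_s^2]\le\Gamma$.

By Cauchy–Schwarz, the means of two functions over the same $\alpha$-fraction differ by at most their $L^2$ distance divided by $\sqrt\alpha$. The same holds for their top-$\alpha$ means, which are maxima over such fractions. Thus $V_\alpha$ is within $W_s/\sqrt\alpha$ of the top-$\alpha$ mean of the true values. That mean is within $r_s/\sqrt\alpha$ of $\hat V_\alpha$, which is within $r_s/\sqrt\alpha$ of $J(\hat\pi_\alpha|s)$. Take $e(s)=W_s+2r_s$, so that $e(s)^2\le5(W_s^2+r_s^2)$. ∎

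**Proof of Theorem 4.3.** (a) Let $D=\mathrm{KL}(Q\|M)$ and $G=D+\lambda\mathbb E_Q(Y-v)^2$. By Pinsker's inequality, both $\eta$ and the change in squared error from $Q$ to $M$ are at most $\sqrt{D/2}$. For every encoder and triple, this gives

$$0\le\Gamma\le\frac{G-\lambda\mathcal E^\star}{\lambda}-\frac D\lambda+\sqrt{8D}\le\frac{G-\lambda\mathcal E^\star}{\lambda}+2\lambda.\tag{5}$$

The rank primitives are deterministic, and only finitely many are distinct. Using them as labels, with $v$ equal to their values, makes (3) equal to $\beta(\mathcal H+\lambda\mathcal E^\star)$. By (4), any solution within $\beta\lambda^2$ of the infimum therefore has $G\le\lambda\mathcal E^\star+\lambda^2$.

Now (5) gives $\Gamma\le3\lambda$, so the accuracy is $\sqrt{15\lambda}\le4\sqrt\lambda$. It also gives $D\le\lambda^2+\lambda\sqrt{8D}$, whence $D\le(\sqrt2+\sqrt3)^2\lambda^2\le10\lambda^2$.

(b) For each member of $\mathcal M$, put

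$$f(\tau)=\frac1{\mu(\tau)}\sum_zM(z,\tau)e^{-\lambda(Y-v)^2},\qquad F_n=-\frac1n\sum_i\log f(\tau_i).$$

The estimator minimizes $F_n$. Apply Markov's inequality to $\prod_i\sqrt{f(\tau_i)}$ and take a union bound. With probability at least $1-\delta/2$, every member satisfies

$$-2\log\mathbb E_\mu\sqrt f\le F_n+2\lambda^2.\tag{6}$$

Let $\ell(\tau)=\mathbb E_M[(Y-v)^2\mid\tau]\in[0,1]$. For the member in the hypothesis, Jensen's inequality gives $-\log f\le\lambda\ell$. By Hoeffding's inequality, with probability at least $1-\delta/2$ it has

$$F_n\le\lambda\big(\mathcal E^\star+\lambda/2+\lambda/\sqrt2\big).\tag{7}$$

The estimator then satisfies (7) as well.

For any member, $\mathbb E_M[e^{-\lambda(Y-v)^2}\mid\tau]\le1-\lambda\ell+\lambda^2/2$. Using $\sqrt x\le(1+x)/2$,

$$\mathbb E_\mu\sqrt f\le\sum_\tau\sqrt{\mu(\tau)M(\tau)}\,\big(1-\lambda\ell(\tau)/2+\lambda^2/4\big).$$

The squared Hellinger distance $2-2\sum\sqrt{\mu M}$ is at least $\eta^2$. Also $\sum\sqrt{\mu M}\,\ell\ge\sum\min(\mu,M)\,\ell\ge\mathbb E_M\ell-\eta$. Since $-\log x\ge1-x$,

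$$-2\log\mathbb E_\mu\sqrt f\ge\eta^2+\lambda(\mathbb E_M\ell-\eta)-\lambda^2/2 .$$

With (6) and (7), this yields $\eta^2+\lambda(\mathbb E_M\ell-\mathcal E^\star-\eta)\le4\lambda^2$ for the estimator. Hence $\Gamma\le4\lambda+4\eta-\eta^2/\lambda\le8\lambda$, and Lemma A.2 applies. ∎

### A.3 Convergence of cloning and relabeling

**Proof of Theorem 4.4.** For a cost $g(z,\tau)$, let $G(q,M)=\mathrm{KL}(Q\|M)+\mathbb E_Qg$. We use $g=\lambda(Y-z)^2$ in (a) and $g=-\lambda zY$ in (b). In both cases the relabeling step sets $q_j\propto M_je^{-g}$.

Let $q^\circ$ be any sound encoder, and put $D_j=\mathrm{KL}(Q^\circ\|Q_j)$ and $G_j=G(q_j,M_j)$. Substituting the formula for $q_j$ gives

$$G_j+D_j=\mathrm{KL}(Q^\circ\|M_j)+\mathbb E_{Q^\circ}g.\tag{8}$$

If $M^\sharp$ is the clone of a labeled law $Q$, then

$$\mathrm{KL}(Q^\circ\|M^\sharp)\le\mathrm{KL}(Q^\circ\|Q).\tag{9}$$

To see this, expand both sides by the chain rule. The prior and action terms agree. The transition terms vanish on the left because $q^\circ$ is sound, and they are nonnegative on the right.

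(a) Let $q^\circ$ round the controllable return to the nearest label. Merging labels preserves soundness. The controllable return is the conditional mean of $Y$ given itself and $s_0$, so $\mathbb E_{Q^\circ}g\le\lambda\mathcal E^\star+\lambda/(4N^2)$.

Let $\tilde Q$ be the smoothed law used in round $j$, let $M^\sharp$ be its clone, and put $\Lambda=\log(M^\sharp/M_j)$. Write $\epsilon=2^{-14}\lambda^9$. By assumption, $\mathbb E_{\tilde Q}\Lambda\le\epsilon$. Also $\mathbb E_{\tilde Q}e^{-\Lambda}\le1$, because $\tilde Qe^{-\Lambda}$ is the product of the prior and action probabilities of $M_j$ with the start and transition probabilities of $\tilde Q$.

The inequality $e^{-x}-1+x\ge(x^-)^2/2$ now gives $\mathbb E_{\tilde Q}(\Lambda^-)^2\le2\epsilon$. Thus $\mathbb E_{\tilde Q}\Lambda^+\le\epsilon+\sqrt{2\epsilon}\le2\sqrt\epsilon$. Smoothing ensures $Q^\circ\le(N/\nu)\tilde Q$ and $\tilde Q\ge(1-\nu)Q_{j-1}$. Together with (9),

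$$\mathrm{KL}(Q^\circ\|M_j)=\mathrm{KL}(Q^\circ\|M^\sharp)+\mathbb E_{Q^\circ}\Lambda\le D_{j-1}+2\nu+2N\sqrt\epsilon/\nu .$$

Insert this in (8) and sum over $j$, using $D_0\le\log N$:

$$\frac1k\sum_jG_j\le\lambda\mathcal E^\star+\frac\lambda{4N^2}+\frac{\log N}k+2\nu+\frac{2N\sqrt\epsilon}\nu .$$

Since $\lambda^{-1/2}\le N\le2\lambda^{-1/2}$, each of the last four terms is at most $\lambda^2/4$. By (5), the average of $\Gamma$ over the rounds is at most $3\lambda$. Lemma A.2 completes the proof.

(b) Let $q^\circ$ give label $1$ to the ranks below $\alpha$. Its prior equals the fixed prior, so (9) holds for $M_j$ with the prior term on the left equal to zero. Also $\mathbb E_{Q^\circ}g=-\lambda\alpha\,\mathbb E_\kappa V_\alpha$, and $D_0=I_{Q^\circ}(z;\tau)\le\alpha\log(e/\alpha)$.

Each step minimizes $G$ in one argument, so $G_j$ is nonincreasing. Summing (8) gives

$$G_k\le-\lambda\alpha\,\mathbb E_\kappa V_\alpha+\alpha\log(e/\alpha)/k .$$

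In the other direction, the variational formula for KL and the bound $e^{\lambda Y}\le1+\lambda Y+\lambda^2$ give

$$G_k\ge-\log\mathbb E_{M_k}e^{\lambda zY}\ge-\alpha\big(\lambda\,\mathbb E_\kappa J(\pi_1|s)+\lambda^2\big).$$

Combine the two bounds and divide by $\alpha\lambda$. ∎

### A.4 Performance bounds

**Proof of Corollary 4.5.** Let $V^{\pi,j}$ be the value of $\pi$ from stage $j$, and let $e_j$ be the error function of that stage. Since $R_j+V^{\pi,j+1}(s_c)\le1$,

$$Y_j\ge R_j+V^{\pi,j+1}(s_c)-(V^{\pi,j+1}-\hat V^{j+1})^+(s_c).$$

The comparator is $\alpha$-covered, so accuracy gives $\hat V^j(s)\ge\mathbb E_\pi[Y_j|s]-e_j(s)/\sqrt\alpha$. Hence

$$(V^{\pi,j}-\hat V^j)^+(s)\le e_j(s)/\sqrt\alpha+\mathbb E_\pi\big[(V^{\pi,j+1}-\hat V^{j+1})^+(s_c)\mid s\big].$$

Accuracy and $Y_j\le R_j+\hat V^{j+1}(s_c)$ also give

$$(\hat V^j-V^{\hat\pi,j})(s)\le e_j(s)/\sqrt\alpha+\mathbb E_{\hat\pi}\big[(\hat V^{j+1}-V^{\hat\pi,j+1})(s_c)\mid s\big].$$

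Unroll both inequalities from the initial distribution and add them. Under any policy, the expectation of $e_j$ is at most $\sqrt{\xi\,\mathbb E_{\kappa_j}e_j^2}\le\sqrt\xi\,\varepsilon$. This proves the first bound. For the second, $Y_j$ is independent of the data of stage $j$. Apply Theorem 4.3(b) to each stage, take a union bound, and use $2\sqrt{40}<13$. ∎

**Proof of Theorem 4.6.** For a function $y$ from segments to $[0,1]$, let

$$F(\pi,y)=\alpha\,\mathbb E_\pi[(1-y)Y]+\mathbb E_\mu[yY].$$

This is affine in $y$ and in the law of $\pi$, and both range over polytopes. By Lemma A.1, $\min_yF(\pi,y)=\sum_\tau\min(\alpha\pi,\mu)Y\le\alpha V_\alpha$ for every $\pi$. The minimax theorem gives a single $y$ with $F(\pi,y)\le\alpha V_\alpha$ for all $\pi$.

Modify the problem by turning a success on $\tau$ into a failure with probability $y(\tau)$. Both terms of $F$ are nonnegative. So every policy now has value at most $V_\alpha$, and each logged outcome changes with probability $\mathbb E_\mu[yY]\le\alpha$. In the modified problem, a certified method reports $\hat L>V_\alpha$ with probability at most $\delta$. The two datasets can be coupled to agree with probability at least $1-n\alpha$. ∎

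### A.5 Reward-free primitives

**Proof of Theorem 4.7(a).** We superpose several good policies with random signs and then truncate. This is a familiar device in Banach space theory. Here the truncation must also leave a valid policy.

*Step 1: policies as martingales.* Work on the segments that $\mu$ reaches. Let $\mathcal W$ be the linear space of functions

$$w(\tau)=\sum_{t<c}\omega_t(h_t,a_t)\quad\text{with}\quad\sum_a\mu(a|h)\,\omega_t(h,a)=0.$$

The partial sums are $w_t=\sum_{i<t}\omega_i=\mathbb E_\mu[w\mid h_t]$. If $w\in\mathcal W$ and $|w|\le1$, then $(1+w)\mu$ is the law of the policy $\mu(a|h_t)(1+w_{t+1})/(1+w_t)$, defined arbitrarily where the denominator vanishes. Conversely, if $\pi$ is $\alpha$-covered, then $\alpha(\pi/\mu-1)$ lies in $\mathcal W$ and is bounded by one in absolute value.

Put $x(w)=\mathbb E_\mu[w\phi]$, let $K=\{x(w):w\in\mathcal W,\ |w|\le1\}$, and let $\|\theta\|=\max_{x\in K}|\theta\cdot x|$. We have shown that $\|\theta\|\ge\alpha(V_\alpha-V_1)$.

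*Step 2: random signs.* The theorem of Kiefer and Wolfowitz (1960), applied in the span of $K$, gives finitely many points $x(w^i)\in K$ and probabilities $p_i$ such that

$$\sum_ip_i\big(\theta\cdot x(w^i)\big)^2\ge\|\theta\|^2/d\quad\text{for all }\theta.$$

Let $W^\sigma=\sum_i\sigma_i\sqrt{p_i}\,w^i$, with independent uniform signs $\sigma_i$. Khintchine's inequality with constant $1/\sqrt2$ (Szarek, 1976) gives

$$\mathbb E_\sigma|\theta\cdot x(W^\sigma)|\ge\|\theta\|/\sqrt{2d}.\tag{10}$$

*Step 3: truncation.* Let $B=\sqrt{2\log(70c\sqrt d)}\ge1$, and let $[\cdot]$ denote clipping to $[-B,B]$. At any fixed history, $W_t^\sigma$ is a signed sum with variance at most one. Hoeffding's inequality gives

$$\mathbb E_\sigma(|W_t^\sigma|-B)^+\le\gamma:=2e^{-B^2/2}/B .$$

Clipping introduces the drift $\Delta_t=\sum_a\mu(a|h_t)[W^\sigma_{t+1}(h_t,a)]-[W^\sigma_t]$. The unclipped drift is zero, so $\mathbb E_\sigma|\Delta_t|\le2\gamma$. Define

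$$w^\sigma=\sum_{t<c}\mathbf 1\Big\{\sum_{i\le t}|\Delta_i|\le1\Big\}\big([W^\sigma_{t+1}]-[W^\sigma_t]-\Delta_t\big).$$

For fixed $\sigma$, the indicator depends only on $h_t$, so $w^\sigma\in\mathcal W$. The sum telescopes up to the first time the indicator vanishes, so $|w^\sigma|\le B+1$.

Let $\Sigma=\sum_t|\Delta_t|$. Treating the cases $\Sigma\le1$ and $\Sigma>1$ separately gives

$$|w^\sigma-W^\sigma|\le(2B+1)\Sigma+(|W^\sigma|-B)^+.$$

Hence, for every fixed segment,

$$\mathbb E_\sigma|w^\sigma-W^\sigma|\le(2B+1)2c\gamma+\gamma\le7cB\gamma=\frac1{5\sqrt d}.\tag{11}$$

*Step 4: the encoder.* Fix $\theta$, and let $\chi(\sigma)$ be the sign of $\theta\cdot x(W^\sigma)$. The function $\bar w=\mathbb E_\sigma[\chi(\sigma)(w^\sigma-W^\sigma)]$ lies in $\mathcal W$. By (11) it is bounded by $1/(5\sqrt d)$, so $|\theta\cdot x(\bar w)|\le\|\theta\|/(5\sqrt d)$. With (10),

$$\mathbb E_\sigma|\theta\cdot x(w^\sigma)|\ge\mathbb E_\sigma\big[\chi(\sigma)\,\theta\cdot x(w^\sigma)\big]\ge\Big(\frac1{\sqrt2}-\frac15\Big)\frac{\|\theta\|}{\sqrt d}\ge\frac{\|\theta\|}{2\sqrt d}.$$

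Take the labels $(\sigma,\pm)$ with the uniform prior, and the primitives with laws $(1\pm w^\sigma/(B+1))\mu$. They average to $\mu$, so their posterior is a sound encoder. It depends on neither $\theta$ nor $\alpha$.

Choosing the better sign for each $\sigma$ selects half of the prior mass and gains at least $\|\theta\|/(2(B+1)\sqrt d)\ge\|\theta\|/(4B\sqrt d)$. For $\alpha\le1/2$, the top $\alpha$-fraction gains at least as much. Step 1 completes the proof. ∎

**Proof of Theorem 4.7(b).** Let $b=\sqrt{2\log(\sqrt d/\alpha)/d}$, so that $1/\sqrt d\le b\le1/2$.

The first action either enters a gate or declines. Declining gives $\phi=0$. After entering, the environment draws $i$ uniformly from $\{1,\dots,d\}$, the agent chooses $a\in\{\pm1\}$, and $\phi=(a\mathbf e_i,1)$, where $\mathbf e_i$ is a coordinate vector. The behavior enters with probability $2\alpha$ and chooses $a$ uniformly.

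Consider the tasks $\theta=(\sigma,-b)$ with $\sigma\in\{\pm1\}^d$. Each has $V_1=-2\alpha b$. The policy that enters and plays $a=\sigma_i$ is $\alpha$-covered and has value $1-b$. Thus $V_\alpha-V_1\ge1/2$.

Fix any sound encoder. Let primitive $z$ enter with probability $g_z$ and have mean action $\bar a_{z,i}$ in context $i$. Soundness gives $\mathbb E_\rho g_z=2\alpha$. The primitive's value is

$$J_z=g_z(S_z-b),\qquad S_z=\frac1d\sum_i\sigma_i\bar a_{z,i}.$$

For uniformly random $\sigma$, Hoeffding's inequality and $S_z\le1$ give $\mathbb E_\sigma(S_z-b)^+\le e^{-db^2/2}=\alpha/\sqrt d$. Some $\sigma$ therefore has $\mathbb E_\rho J_z^+\le2\alpha^2/\sqrt d$. The top-$\alpha$ mean is at most $\mathbb E_\rho J_z^+/\alpha$, so the gain on this task is at most

$$2\alpha/\sqrt d+2\alpha b\le4\alpha b\le8\alpha b\,(V_\alpha-V_1).\qquad∎$$
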